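# A Universal Limit Law for the Number of Solutions of Absolute Value Equations with Symmetrically Distributed Subgaussian Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The absolute value equation (AVE) $Ax-|x|=b$ has exactly one solution when the singular values of $A$ exceed one. A large matrix with i.i.d. centered entries of fixed size almost never satisfies this condition. We study the number of solutions in that regime. The entries of $A$ are i.i.d. and subgaussian with variance $s^2$, the entries of $b$ are i.i.d. with finite variance and independent of $A$, and both laws have densities symmetric about zero. We prove that, as the dimension grows, the number of solutions converges to a law that depends only on $s$. This law has mean one and is nondegenerate for every $s>0$. As $s\to\infty$, the limiting probabilities of no solution and of two solutions are both asymptotic to $1/(s\sqrt{2\pi})$. As $s\to0$, the limiting probability of solvability is $\exp(-\Theta(s^{-2}))$.

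***Keywords**: Absolute value equation, singular value, random matrix, universality, mapping degree*

## 1. Introduction

The subject of this paper is the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

in which $A\in R^{n\times n}$ and $b\in R^n$ are given and $|x|$ is taken componentwise. Rohn (2004) proved a theorem of the alternatives for equations of this type, and Mangasarian (2007a) showed that deciding solvability is NP-hard.

Mangasarian and Meyer (2006) proved that (1) is uniquely solvable if the singular values of $A$ exceed 1. The smoothing Newton methods of Caccetta, Qu and Zhou (2011) and of Yong (2016) are analyzed under this hypothesis. Beyond it, Hladík (2022) studied the structure of the solution set, and Radons and Tonelli-Cueto (2019) studied solvability through the mapping degree. Zhang (2026) proved Rump's conjectured bound for the sign-real spectral radius, which governs unique solvability for all $b$. Hladík et al. (2024) survey the area. These results are deterministic, and in general (1) can have anywhere from $0$ to $2^n$ isolated solutions.

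Algorithms, on the other hand, are often tested on dense random matrices with entries of fixed size. Mangasarian (2007b), for example, used entries uniform on $[-10,10]$. The least singular value of such a matrix has order $n^{-1/2}$ (Edelman, 1988; Tao and Vu, 2010), so the singular value condition fails. This raises a basic question: how many solutions does a typical large AVE have?

In this paper we answer it for independent, symmetrically distributed data, as specified in Assumption 2.1. Let $s^2$ be the variance of the entries of $A$, and let $N_n$ be the number of solutions of (1).

(a) For fixed $s>0$, $N_n$ converges in distribution to a random variable $N(s)$ of mean one, whose law depends only on $s$. This law is also the limit, as $K\to\infty$, of the number of solutions of an explicit random system in $K$ unknowns (Theorem 5.1).

(b) For every $s>0$, both $N(s)=0$ and $N(s)\ge2$ have positive probability. Moreover (Theorems 6.1 and 6.2),

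$$P(N(s)=0)\sim P(N(s)=2)\sim\frac1{s\sqrt{2\pi}}\qquad(s\to\infty),$$

$$c\,s\,e^{-1/s^2}\le P(N(s)\ge1)\le Ce^{-c/s^2}\qquad(0<s\le1).$$

(c) If $s=s_n\to\infty$, however slowly, then $P(N_n=1)\to1$ (Corollary 5.1).

Thus the transition to unique solvability takes place at entries of constant size, whereas the singular value condition needs entries of size $\sqrt n$. We know of no earlier limit law for $N_n$, even for Gaussian data. Right-hand sides computed from a planted solution, as in Mangasarian's tests, are not covered.

Several ingredients have precedents. Counting by sign invariance comes from the average-case analysis of pivoting (Adler and Megiddo, 1985; Todd, 1986). Averaging over all paths of a homotopy goes back to Shub and Smale (1994). Sampling the inverse matrix is the method of Tao and Vu (2010), applied to normal vectors by Nguyen and Vu (2018). Test projections for delocalization appear in Rudelson and Vershynin (2015), and second moments of characteristic polynomials in Bordenave, Chafaï and García-Zelada (2022). The main new step is Theorem 4.1. It shows that the degree of (1) on a ball is determined, with high probability, by boundedly many singular directions of $A$.

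Section 2 collects preliminary results. Section 3 describes $A^{-1}$ in the limit. Section 4 treats the degree by a homotopy. Section 5 proves convergence, Section 6 estimates the limit law, and Section 7 concludes.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_*=\|x\|/\sqrt n$ for vectors with $n$ components. The vector of ones is $\mathbf 1$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$, and $S_y=\operatorname{diag}(\operatorname{sgn}y)$. The letters $Z,Z'$ denote independent standard normal variables, and $\Rightarrow$ denotes convergence in distribution. On a countable set this is the same as convergence in total variation. Positive constants $c,C$ do not depend on $n$.

## 2. Preliminaries

The following assumption is in force throughout.

**Assumption 2.1** $A=sX$ with $s>0$. The entries of $X$ are i.i.d. copies of a fixed subgaussian random variable. The entries of $b$ are i.i.d. copies of another fixed random variable and are independent of $X$. Both variables have variance one and a density symmetric about zero.

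The variance of $b$ is only a normalization, since (1) is positively homogeneous in $(x,b)$. In the *Gaussian case* both variables are standard normal.

Write a singular value decomposition as $X=n^{-1/2}U\operatorname{diag}(\lambda^n_k)V^T$, where $\lambda_1^n\le\dots\le\lambda_n^n$. Then (1) becomes

$$x=T(|x|+b),\qquad T=A^{-1}=\sqrt n\,V\operatorname{diag}(\theta_k^n)U^T,\qquad\theta^n_k=\frac1{s\lambda^n_k}. \tag{2}$$

**Proposition 2.1** (Rudelson and Vershynin, 2009). For $1\le k\le n$ and $t>0$,
$$P(\lambda^n_k\le tk)\le(Ct)^k+e^{-cn}.$$

This is their Theorem 1.1 for an $n\times(n-k+1)$ submatrix, combined with the minimax principle.

**Proposition 2.2**

(i) (Marchenko and Pastur, 1967). The empirical law of the singular values of $X/\sqrt n$ converges in probability to the density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$.

(ii) (Rudelson and Vershynin, 2013). Let $z$ have independent, centered, uniformly subgaussian components of variance one, and let $Q$ be an orthogonal projector of rank $k$. Then $0.9\sqrt k\le\|Qz\|\le1.1\sqrt k$ with probability at least $1-2e^{-ck}$.

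**Proposition 2.3** In the Gaussian case:

(i) (Edelman, 1988). $P(\lambda_1^n\le t)\to1-e^{-t-t^2/2}$ for $t\ge0$.

(ii) (Szarek, 1990). There is an absolute constant $C_1$ with $P(\lambda^n_m>C_1m)\le Ce^{-cm^2}$ for $m\le n/2$.

We use the standard properties of the Brouwer degree (Deimling, 1985). One of them is reduction: if $f$ takes values in a subspace, the degree of $x-f(x)$ equals that of its restriction to the subspace.

The first lemma replaces the AVE by a linear equation in all first moment computations.

**Lemma 2.1** Let $T_\tau$ be a random real matrix that is polynomial in $\tau$, where $\tau$ ranges over an interval or a single point. Suppose that $((ST_\tau S')_\tau,S'b)$ has the law of $((T_\tau)_\tau,b)$ for all sign matrices $S,S'$. Then, for measurable $\Phi\ge0$,

$$E\sum_{x=T_\tau(|x|+b)}\Phi(\|x\|,T_\tau^TT_\tau,b)=E\sum_{y=T_\tau(y+b)}\Phi(\|y\|,S_yT_\tau^TT_\tau S_y,S_yb).$$

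The sums run over the pairs $(\tau,x)$ and $(\tau,y)$ whose vectors have no zero component.

**Proof** A vector $x$ with $S_x=D$ solves the first equation if and only if $y=Dx$ is a positive solution of $y=DT_\tau(y+b)$. Replacing $T_\tau$ by $DT_\tau$ changes neither the law nor $T_\tau^TT_\tau$. Hence the left side equals

$$2^nE\sum_{y=T_\tau(y+b),\ y>0}\Phi(\|y\|,T_\tau^TT_\tau,b).$$

Write this as a sum of $2^n$ equal terms indexed by sign matrices $S$. In the term $S$, replace $(T_\tau,b)$ by $(ST_\tau S,Sb)$. The positive solutions of the new linear equation are the vectors $Sy$, where $y$ solves the old one and $S_y=S$. Summing over $S$ gives the right side. ∎

Almost surely $A$ and all matrices $A-D$, with $D$ a sign matrix, are nonsingular, and no vector $(A-D)^{-1}b$ has a zero component. Taking $\Phi=1$ therefore gives

$$EN_n=1. \tag{3}$$

**Lemma 2.2** For each $\gamma\in(0,1)$ there is $\varepsilon>0$ such that the following holds with probability tending to one. Every unit vector $v$ with $\|Xv\|\le\gamma\sqrt n$ satisfies $\|v_J\|\le6\sqrt\gamma$ for every set $J$ of at most $\varepsilon n$ indices. The same is true for $X^T$.

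**Proof** Put $k=\lceil\gamma n\rceil$. By Proposition 2.2(i), with probability tending to one $X$ has at least $k$ singular values below $2\gamma\sqrt n$.

For a set $J$ of size $\lfloor\varepsilon n\rfloor$, split the columns of $X$ into $X_J$ and $X_{J^c}$. Let $Q_J$ project onto eigenvectors for the $k$ smallest eigenvalues of $X_{J^c}X_{J^c}^T\preceq XX^T$. On the event above, $\|Q_JX_{J^c}\|\le2\gamma\sqrt n$ for all $J$.

The projector $Q_J$ is independent of $X_J$. Apply Proposition 2.2(ii) to $z=X_Jw$, with $w$ in a $1/4$-net of the unit sphere. It follows that $Q_JX_J$ has norm at most $1.5\sqrt k$ and least singular value at least $\sqrt k/2$, except with probability $2\cdot9^{\varepsilon n}e^{-ck}$. For small $\varepsilon$, the sum of these probabilities over all $J$ tends to zero. Outside the exceptional events,

$$\tfrac12\sqrt k\,\|v_J\|\le\|Q_JX_Jv_J\|\le\|Xv\|+\|Q_JX_{J^c}\|\le3\gamma\sqrt n.\qquad∎$$

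## 3. Properties of the Inverse Matrix

**Definition 3.1** Let $T_n=\sqrt n\,V\operatorname{diag}(\theta_k^n)U^T$ be deterministic matrices of dimensions tending to infinity, with $U,V$ orthogonal and $\theta^n_1\ge\dots\ge\theta^n_n>0$. The sequence is *admissible with limit* $\theta=(\theta_k)_{k\ge1}$ if:

(i) $\theta^n_k\to\theta_k$ for each $k$, and $\theta^n_k\le L/k$ for some $L$ and all $n,k$;

(ii) $\max_i|U_{ik}|\to0$ for each $k$;

(iii) for each $K$, the empirical law of the vectors $\sqrt n\,(V_{i1},\dots,V_{iK})$, $i\le n$, converges weakly to the standard normal law on $R^K$.

**Theorem 3.1** There is a random sequence $0<\lambda_1\le\lambda_2\le\cdots$ of finite numbers, whose law does not depend on the entry law, with the following property. Every sequence of dimensions tending to infinity has a subsequence along which the matrices $X$ can be coupled so that, almost surely, $X^{-1}$ is admissible with limit $(1/\lambda_k)$.

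**Proof** Take $s=1$. Let $\rho_n$ be the empirical law of the rows of $\sqrt nV$, padded with zeros to infinite sequences. The measures $\rho_n$ are tight in the product topology. The variables $L_n=\max_kk\theta^n_k$ are tight by Proposition 2.1. Pass to a subsequence along which $(L_n,\theta^n,\rho_n)\Rightarrow(L,\theta,\rho)$.

For fixed $k$, the $k$-th smallest singular value of $X$ is $o(\sqrt n)$ in probability. Lemma 2.2 therefore gives $\max_i|U_{ik}|\to0$ in probability. It also shows that the square of the $k$-th coordinate is uniformly integrable under $\rho_n$, in probability. Hence the coordinates are almost surely orthonormal in $L^2(\rho)$.

Given $(\theta,\rho)$, draw $\xi^1,\xi^2,\dots$ independently from $\rho$ and put $z^i=(\theta_k\xi^i_k)_k\in\ell^2$. The matrix $H=(X^TX)^{-1}$ has entries $H_{ij}=\sum_k(\theta_k^n)^2\,nV_{ik}V_{jk}$, and its law is invariant under permutations of the indices. For randomly chosen indices, the terms $k>K$ contribute at most $L_n^2/K$ in conditional mean. So the leading $m\times m$ corner of $H$ converges in law to $(\langle z^i,z^j\rangle)_{i,j\le m}$.

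We compute this corner in a second way. Let $X_1$ consist of the first $m$ columns of $X$. Let the columns of $Y$ be an orthonormal basis of the orthogonal complement of the other columns, chosen independently of $X_1$. By the Schur complement formula, the corner is $(X_1^TYY^TX_1)^{-1}$. Each column $v$ of $Y$ satisfies $E\|X^Tv\|^2=m$, so $\max_{i,l}|Y_{il}|\to0$ in probability by Lemma 2.2. Lindeberg's theorem now gives $Y^TX_1\Rightarrow G_m$, a standard Gaussian $m\times m$ matrix. Thus

$$(\langle z^i,z^j\rangle)_{i,j\le m}\ \text{ has the law of }\ (G_m^TG_m)^{-1}\quad\text{for every }m. \tag{4}$$

In particular, the law of the infinite Gram array depends neither on the entry law nor on the subsequence.

By the strong law of large numbers, $m^{-1}\sum_{i\le m}z^i\otimes z^i\to\operatorname{diag}(\theta_k^2)$ in Hilbert–Schmidt norm. So $\theta_k^2$ is the limit of the $k$-th largest eigenvalue of $m^{-1}(\langle z^i,z^j\rangle)_{i,j\le m}$, and the law of $\theta$ is universal. The matrices in (4) are nonsingular, so all $\theta_k$ are positive. Put $\lambda_k=1/\theta_k$.

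The finite rational combinations $z$ of the $z^j$ are then almost surely dense in $\ell^2$. Hence, up to a null event, $\rho$ is the standard Gaussian product measure exactly when

$$\lim_m\frac1m\sum_{j\le m}e^{\mathrm i\langle z^j,z\rangle}=\exp\Big(-\frac12\lim_m\frac1m\sum_{j\le m}\langle z^j,z\rangle^2\Big)$$

for all such $z$. This event is determined by the Gram array. It has probability one in the Gaussian case, where $V$ is Haar distributed up to column signs. By (4), it has probability one in every case. Skorokhod's representation theorem gives the required coupling. ∎

Next we define the limiting system. Let $\xi$ be standard normal in $R^K$. Let $h_1,\dots,h_K$ be independent centered Gaussian fields on $R^K$ with

$$Eh_k(a)h_k(a')=E\,|a^T\xi|\,|a'^T\xi|,$$

and let $\beta$ be an independent standard normal vector in $R^K$. Put

$$g(a)=h(a)+\beta,\qquad\Theta_K=\operatorname{diag}(\theta_1,\dots,\theta_K),\qquad F_K(a)=a-\Theta_Kg(a). \tag{5}$$

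The map $a\mapsto|a^T\xi|$ is Lipschitz into $L^2$. Away from the origin, its derivative $\operatorname{sgn}(a^T\xi)\xi$ is locally Hölder continuous of order $1/2$ in $L^2$. By Kolmogorov's criterion, we may take $h$ continuous on $R^K$ and $C^1$ away from the origin.

A zero of $F_K$ is supported on the coordinates with $\theta_k>0$, where it solves $a_k/\theta_k-h_k(a)=\beta_k$. The vector $\beta$ has a density, and the $C^1$ image of a sphere is a null set. So almost surely no zero lies on a given sphere about the origin. By Sard's theorem, almost surely all zeros are nondegenerate.

From now on, $\Pi$ and $\Pi'$ are independent uniformly distributed signed permutation matrices, independent of $b$. For an admissible sequence, $\tilde V$ and $\tilde U$ denote the first $K$ columns of $\Pi V$ and $\Pi'^TU$.

**Lemma 3.1** For an admissible sequence and fixed $K$, the field
$$g^n(a)=\tilde U^T(|\sqrt n\,\tilde Va|+b)$$
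converges in law to $g$, uniformly on compact sets. Also $\sqrt n\,\tilde U^T\tilde V\Rightarrow G_K$.

**Proof** Let $\xi_i$ be the rows of $\sqrt n\tilde V$. The empirical law of the pairs $(\xi_i,b_i)$ converges in probability to the law of an independent pair $(\xi,b_1)$. The second moments converge as well, so the squares are uniformly integrable.

Write $\tilde U_{ik}=\epsilon_iU_{\pi(i)k}$, with random signs $\epsilon_i$ and a random permutation $\pi$. Each variable in the statement has the form $\sum_i\epsilon_iU_{\pi(i)k}f_i$, where $f_i=f(\xi_i,b_i)$ and $f$ is Lipschitz. Conditionally on everything except the signs $\epsilon_i$, two such sums have covariance

$$\sum_iU_{\pi(i)k}U_{\pi(i)l}f_if_i'.$$

Its mean over $\pi$ is $\delta_{kl}\,n^{-1}\sum_if_if'_i$. Since $\sum_i|U_{ik}U_{il}|\le1$, truncating $f_if'_i$ at a large level $M$ causes a uniformly small error in mean. The truncated sum has variance at most $2M^2\max_i|U_{ik}U_{il}|$, which tends to zero. So the covariance tends in probability to $\delta_{kl}\,Ef(\xi,b_1)f'(\xi,b_1)$.

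Lindeberg's condition follows from Definition 3.1(ii) and uniform integrability. This proves convergence of the finite-dimensional distributions.

Under the same conditioning, $g^n_k(a)-g^n_k(a')$ is subgaussian with variance parameter at most $\|a-a'\|^2\sum_iU_{\pi(i)k}^2\|\xi_i\|^2$. The last sum has mean $K$, so Kolmogorov's criterion gives tightness. ∎

**Lemma 3.2** Let $T=\sqrt n\,\Pi V\operatorname{diag}(t_k)U^T\Pi'$, where $U,V$ are fixed orthogonal matrices and the $t_k$ are complex. Suppose that $|t_k|\le L'/k$ for $k\le K$ and $\sum_{k>K}|t_k|^2\le1/10$. Put
$$q=\det(I-T),\qquad p=\operatorname{adj}(I-T)\,Tb.$$
Then $E(|q|^2+\|p\|_*^2)$ is bounded by a constant depending only on $L'$.

**Proof** Let $e_j$ be the $j$-th elementary symmetric function of the numbers $|t_k|^2$. By the Cauchy–Binet formula and the random permutations, every $j\times j$ minor of $T$ has mean square modulus $n^je_j/\binom nj^2$. We have

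$$q=\sum_J(-1)^{|J|}\det T_{J,J},\qquad[\operatorname{adj}(I-T)T]_{il}=\sum_{J\not\ni i,l}(-1)^{|J|}\det T_{(i,J),(l,J)}.$$

The second identity is the expansion of the bordered determinant $\det\begin{pmatrix}T_{il}&T_{i\cdot}\\-T_{\cdot l}&I-T\end{pmatrix}$.

In each sum, the random signs make distinct terms orthogonal. The number of triples $(i,l,J)$ with $|J|=j-1$ is $j(n-j+1)\binom nj$. Since $\binom nj\ge(n/j)^j$, we get

$$E(|q|^2+\|p\|_*^2)\le1+\sum_{j\ge1}(1+j)\,j^je_j.$$

Finally, $\prod_{k\ge1}(1+u^2/k^2)\le e^{\pi u}$ for $u\ge0$, so

$$(10j)^je_j\le\prod_k(1+10j|t_k|^2)\le\exp\big(\pi L'\sqrt{10j}+j\big).$$

The series is therefore bounded in terms of $L'$ alone. ∎

## 4. Homotopy and Degree

A *random radius* is a random variable, independent of the data, that has a bounded density with compact support in $(0,\infty)$.

For an admissible sequence, let $d_n(r)$ be the degree at $0$ of the map $x-\Pi T_n\Pi'(|x|+b)$ on $\{\|x\|_*<r\}$. Let $d^K(r)$ be the degree at $0$ of $F_K$ on $\{\|a\|<r\}$.

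**Theorem 4.1** Let $T_n$ be admissible with limit $\theta$, and let $r_0,\dots,r_m$ be random radii, possibly dependent on each other. Then $(d_n(r_j))_j$ as $n\to\infty$ and $(d^K(r_j))_j$ as $K\to\infty$ converge to the same law. For given radii, this law depends only on $\theta$.

**Proof** Write $\Pi T_n\Pi'=T'+T''$, where $T'$ contains the singular terms $k\le K$. Let $d_{n,K}(r)$ be the degree of $x-T'(|x|+b)$ on $\{\|x\|_*<r\}$. The main task is to show, for one random radius $r$, that

$$\lim_{K\to\infty}\limsup_{n\to\infty}P\big(d_n(r)\ne d_{n,K}(r)\big)=0. \tag{6}$$

The norm of $T''$ may have order $\sqrt n/K$, so (6) does not follow from a norm estimate.

Put $\delta=K^{-1/4}$ and $\tau_0=1-\delta$, and define

$$T(\tau)=\Big(1-\frac{(1-\tau)(\tau_0-\tau)}{\tau_0}\Big)T'+\frac{\tau(\tau-\tau_0)}\delta\,T''.$$

Then $T(0)=0$, $T(\tau_0)=T'$ and $T(1)=T'+T''$.

*Step 1: degenerate cases.* For a sign matrix $D$, the polynomial $\det(I-T(\tau)D)$ equals 1 at $\tau=0$, so it has finitely many zeros. At a real zero there is $w\ne0$ with $w^T=w^TT(\tau)D$. Then $w^TT(\tau)\ne0$, so $w^TT(\tau)b\ne0$ almost surely, and the system

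$$(I-T(\tau)D)x=T(\tau)b$$

is inconsistent.

For other $\tau$, this system has a unique solution, which is rational in $\tau$. The matrix $T(\tau)$ is invertible for all but finitely many $\tau$, so almost surely no component of the solution vanishes identically. Hence only finitely many pairs $(\tau,x)$ with $x=T(\tau)(|x|+b)$ have a zero component, and only finitely many have $\tau\in\{\tau_0,1\}$. Almost surely none of these lies on the sphere $\|x\|_*=r$. In particular, both degrees in (6) are defined.

*Step 2: passage to a linear equation.* Let $q(\tau)$ and $p(\tau)$ be the quantities of Lemma 3.2 for $T(\tau)$. Define the polynomial

$$f(\tau)=n^{-1}p(\tau)^Tp(\tau)-r^2q(\tau)^2,$$

and let $\chi$ be its number of zeros in $[\tau_0,1]$.

If the two degrees differ, then $x=T(\tau)(|x|+b)$ has a solution with $\|x\|_*=r$ for some $\tau\in[\tau_0,1]$. By Lemma 2.1 and Step 1, the expected number of such pairs is at most the expected number of $\tau\in[\tau_0,1]$ with $q(\tau)\ne0$ and $\|p(\tau)/q(\tau)\|_*=r$. Therefore

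$$P\big(d_n(r)\ne d_{n,K}(r)\big)\le E\chi\le\big(E\chi^2\cdot P(\chi\ge1)\big)^{1/2}. \tag{7}$$

*Step 3: the second moment of $\chi$.* Let $K\ge16$ and let $\tau$ be complex with $|\tau|\le3$. The two coefficients in $T(\tau)$ have moduli at most $33$ and $12/\delta$. Moreover

$$(12/\delta)^2\sum_{k>K}(\theta^n_k)^2\le144L^2K^{-1/2}.$$

So Lemma 3.2 applies with $L'=33L$ once $K$ is large. Put

$$M=\max_{|\tau|\le2}\big(|q(\tau)|^2+\|p(\tau)\|_*^2\big)\ge1.$$

By the submean inequality on discs of radius one, $EM$ is bounded uniformly in $n$ and large $K$.

We have $f(0)=-r^2$ and $|f|\le(1+r^2)M$ on $|\tau|\le2$. Jensen's formula gives $\chi\le\log_2\big((1+r^2)M/r^2\big)$. Hence $E\chi^2$ is uniformly bounded.

*Step 4: the probability of a zero.* If $\chi\ge1$, Cauchy's estimate for $f'$ gives $|f(\tau_0)|\le\delta(1+r^2)M$. Then at least one of the following holds:

$$(1+r^2)M>\delta^{-1/2},\qquad q(\tau_0)^2\le\delta^{1/4},\qquad\big|\,\|p(\tau_0)/q(\tau_0)\|_*^2-r^2\big|\le\delta^{1/4}.$$

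The first event has probability $O(\delta^{1/2})$. The third has probability $O(\delta^{1/4})$, because $r$ is an independent random radius.

For the second event, Lemma 3.1 gives $q(\tau_0)\Rightarrow\det(I-\Theta_KG_K)$. Let $q_j$ be the principal minor of $I-\Theta_KG_K$ on the indices $j,\dots,K$. For $2L^2\le J<K$, orthogonality of the minors of $G_K$ gives

$$E(q_{J+1}-1)^2=\sum_{l\ge1}l!\,e_l(\theta_{J+1}^2,\dots,\theta_K^2)\le\sum_{l\ge1}(L^2/J)^l\le2L^2/J.$$

If $\theta_j=0$, then $q_j=q_{j+1}$. Otherwise $q_j$ is affine in the $(j,j)$ entry of $G_K$ with slope $-\theta_jq_{j+1}$, so $P(|q_j|<t|q_{j+1}|)\le t/\theta_j$. For $0<t<1$ we obtain

$$P(|q_1|<t^J/2)\le\frac{8L^2}J+t\sum_{j\le J,\ \theta_j>0}\theta_j^{-1}.$$

The right side does not depend on $K$. It is small if we choose first $J$ large and then $t$ small. Thus $P(q_1^2\le\delta^{1/4})\to0$ as $K\to\infty$. Together with (7) and Step 3, this proves (6).

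*Step 5: conclusion.* By the reduction property, $d_{n,K}(r)$ is the degree of $a-\operatorname{diag}(\theta_k^n)_{k\le K}\,g^n(a)$ on $\{\|a\|<r\}$. Almost surely $F_K$ has no zero on the spheres $\|a\|=r_j$. So Lemma 3.1 gives $(d_{n,K}(r_j))_j\Rightarrow(d^K(r_j))_j$ for fixed $K$. By (6), the laws of $(d^K(r_j))_j$ form a Cauchy sequence in total variation, and $(d_n(r_j))_j$ converges to their limit. ∎

## 5. Convergence Analysis

The degree counts solutions with signs, so we must exclude cancellation in the limit. Because of the exact identity (3), it suffices to do this in the Gaussian case.

**Lemma 5.1** In the Gaussian case, $y=(A-I)^{-1}b$ satisfies $1/\|y\|_*\Rightarrow s|Z|$.

**Proof** The law of $A$ is invariant under orthogonal conjugation. So $\|y\|/\|b\|$ is distributed as the norm of the first column of $(A-I)^{-1}$. Let $w$ be a unit vector orthogonal to rows $2,\dots,n$ of $A-I$. That norm is $1/|sZ-w_1|$, where $sZ=(Aw)_1$. Since $\|Aw\|\le s|Z|+2$, Lemma 2.2 gives $w_1\to0$ in probability. Also $\|b\|_*\to1$ in probability. ∎

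**Lemma 5.2** In the Gaussian case, let $P_n(\Omega)$ be the expected number of ordered pairs of distinct solutions of (1) with $(\|x\|_*,\|x'\|_*)\in\Omega$. There is a finite, absolutely continuous measure $\nu$ on $(0,\infty)^2$ with $\limsup_nP_n(\Omega)\le\nu(\Omega)$ for all Borel sets $\Omega$. Its total mass $B(s)$ satisfies

$$B(s)\le Cs^{-1}e^{1/s^2}\quad(s>0),\qquad\lim_{s\to\infty}sB(s)=\sqrt{2/\pi}, \tag{8}$$

where $C$ is an absolute constant.

**Proof** Let $n\ge6$. Two distinct parallel solutions would have opposite sign matrices $D$ and $-D$. Then $b$ would be an eigenvector of $(A-D)(A+D)^{-1}$, which has probability zero. So we need only consider $R=[x,x']$ of rank two.

Put $W=R^TR$, $D=S_x$ and $D'=S_{x'}$. Conditionally on $b$, apply the Rice formula (Azaïs and Wschebor, 2009, Theorem 6.2) on each product of open orthants. It expresses the expected number of pairs as the integral over $R$ of the product of two factors:

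- the density of $AR$ at $Y=[\,|x|+b,\ |x'|+b\,]$;
- the conditional mean of $|\det(A-D)\det(A-D')|$ given $AR=Y$.

The first factor is
$$(2\pi s^2)^{-n}(\det W)^{-n/2}e^{-\mathcal E/2s^2},\qquad\mathcal E=\operatorname{tr}(YW^{-1}Y^T).$$

For the second factor, put $w=|x'|-Dx'$ and $w'=|x|-D'x$. Under the conditioning, $(A-D)R=[b,\ b+w]$, while $A$ keeps its original law on the orthogonal complement of $x,x'$. Hence

$$|\det(A-D)|\le\frac{\|b\|\,\|w\|}{(\det W)^{1/2}}\,|\det(sG_{n-2}-H)|,$$

where $H$ is deterministic given $R$ and $b$, and $\|H\|\le1$. Expanding in the mutually orthogonal minors of $G_m$ gives

$$E\det(sG_m-H)^2\le\sum_js^{2(m-j)}(m-j)!\binom mj\le s^{2m}m!\,e^{1/s^2}.$$

The same bounds hold for $D'$ and $w'$, and we combine them by the Cauchy–Schwarz inequality.

In polar coordinates (Muirhead, 1982), $dR$ is the product of the uniform law of an orthonormal 2-frame and the measure

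$$\frac{(2\pi)^n}{4\pi\,(n-2)!}(\det W)^{(n-3)/2}\,dW.$$

Integrating over the matrices $W$ that correspond to $\Omega$, we obtain

$$P_n(\Omega)\le\frac{e^{1/s^2}}{4\pi s^4}\int(\det W)^{-5/2}\,E\big[\|b\|^2\|w\|\|w'\|\,e^{-\mathcal E/2s^2}\big]\,dW. \tag{9}$$

The mean is over $b$ and the frame.

Let $r=\|x\|_*$ and $r'=\|x'\|_*$, and let $\alpha$ be the angle between $x$ and $x'$. Put $\hat x=x/r$, $\hat x'=x'/r'$, $\hat w=w/r'$, $\hat w'=w'/r$, and

$$z_\pm=\frac{|\hat x|\pm|\hat x'|}{\|\hat x\pm\hat x'\|_*},\qquad c_\pm=\frac{1/r\pm1/r'}{\|\hat x\pm\hat x'\|_*}.$$

The denominators are $2\cos(\alpha/2)$ and $2\sin(\alpha/2)$. The vectors $\hat x\pm\hat x'$ are orthogonal, so

$$\mathcal E=\|z_++c_+b\|_*^2+\|z_-+c_-b\|_*^2.$$

The Jacobians are

$$(\det W)^{-5/2}dW=\frac{4\,dr\,dr'\,d\alpha}{n^2(rr')^3\sin^4\alpha},\qquad\frac{dr\,dr'}{(rr')^2}=\sin\alpha\;dc_+dc_-.$$

Let $\Omega_\alpha$ be the image of $\Omega$ in the plane $(c_+,c_-)$, and let $\varphi$ be the angle between $z_+$ and $b$. Since $|\hat x|+|\hat x'|\ge|\hat x-\hat x'|$, we have $\|z_+\|_*\ge\tan(\alpha/2)$. Completing the squares in $c_\pm$ in (9) gives

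$$P_n(\Omega)\le\frac{2e^{1/s^2}}{s^2}\int_0^\pi E\Big[\|\hat w\|_*\|\hat w'\|_*\,e^{-\tan^2(\alpha/2)\sin^2\varphi/2s^2}\,\gamma_n(\Omega_\alpha)\Big]\frac{d\alpha}{\sin^3\alpha}. \tag{10}$$

Here $\gamma_n$ is the normal law on $R^2$ with means $-z_\pm^Tb/\|b\|^2$ and covariance $s^2\|b\|_*^{-2}I$.

Each pair $(\hat x_i,\hat x_i')$ has the form $\varrho\,(\cos u,\cos(u-\alpha))$, where $u$ is uniform and independent of $\varrho$, and $E\varrho^2=2$. Also $\hat w_i=2|\hat x'_i|$ where the two signs differ, and $\hat w_i=0$ elsewhere. Hence

$$E\|\hat w\|_*\|\hat w'\|_*\le E\|\hat w\|_*^2=\frac4\pi(\alpha-\sin\alpha\cos\alpha).$$

This bounds the integrand of (10) on $(0,\pi/2]$, uniformly in $n$. It is also uniformly bounded on $[\pi/2,\pi)$. To see this, use $\|\hat w\|_*\|\hat w'\|_*\le4$, the inequality $e^{-t}\le t^{-2}$, and

$$E\sin^{-4}\varphi=\frac{(n-2)(n-4)}{(n-3)(n-5)}.$$

For fixed $\alpha$, we have in probability $\sin\varphi\to1$ and $\gamma_n\to\gamma$ in total variation, where $\gamma$ is the centered normal law with covariance $s^2I$. The reverse Fatou lemma gives the first claim with

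$$\nu(\Omega)=\frac{8e^{1/s^2}}{\pi s^2}\int_0^\pi\frac{\alpha-\sin\alpha\cos\alpha}{\sin^3\alpha}\,e^{-\tan^2(\alpha/2)/2s^2}\,\gamma(\Omega_\alpha)\,d\alpha.$$

For $\Omega=(0,\infty)^2$, the set $\Omega_\alpha$ is a wedge of angle $\pi-\alpha$. The substitution $t=\tan(\alpha/2)$ yields

$$B(s)=\frac{4e^{1/s^2}}{\pi^2s^2}\int_0^\infty\kappa(t)e^{-t^2/2s^2}dt,\qquad\kappa(t)=(\pi-\alpha)(\alpha-\sin\alpha\cos\alpha)\frac{(1+t^2)^2}{4t^3}.$$

The function $\kappa$ is continuous, with limits $4\pi/3$ at $0$ and $\pi/2$ at $\infty$. This proves (8). ∎

Take $(\lambda_k)$ from Theorem 3.1, independent of the field $g$ in (5). Let $N^K(s)$ be the number of solutions $a\in R^K$ of

$$s\lambda_ka_k=g_k(a),\qquad k=1,\dots,K. \tag{11}$$

**Theorem 5.1** Suppose that Assumption 2.1 holds with $s>0$ fixed. Then $N_n$ as $n\to\infty$ and $N^K(s)$ as $K\to\infty$ converge in total variation to the same law. This law depends only on $s$. A random variable $N(s)$ with this law satisfies

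$$EN(s)=1,\qquad E\big[N(s)(N(s)-1)\big]\le B(s).$$

**Proof** We first show that $EN^K(s)\le1$. In the Gaussian case, the rank $K$ truncation $T'$ of $A^{-1}$ satisfies the hypothesis of Lemma 2.1 and almost surely has no zero row. As in Step 1 of Theorem 4.1, singular sign patterns almost surely give no solution of $x=T'(|x|+b)$. The other candidates $T'(I-DT')^{-1}b$ almost surely have no zero component. So the expected number of solutions is at most one. By Theorem 3.1 and Lemma 3.1, this system converges in law to (11), locally uniformly in the coordinates $a$. Each solution of (11) is nondegenerate and so persists under small uniform perturbations. Fatou's lemma gives $EN^K(s)\le1$.

Now fix $\varepsilon>0$. Take the radii $r_j=\eta+(j+u)\ell$ for $0\le j\le m$, where $u$ is uniform on $[0,1]$ and $\eta,\ell,m$ are chosen below. Let $d_n$ be the degree function of (2), and let $d^K$ be that of $F_K$ with $\theta_k=1/(s\lambda_k)$. Put

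$$\Delta_n=\sum_{j=1}^m|d_n(r_j)-d_n(r_{j-1})|,$$

and define $\Delta^K$ in the same way from $d^K$. Every solution has local degree $\pm1$, so $\Delta_n\le N_n$ and $\Delta^K\le N^K(s)$.

The matrices $\Pi A^{-1}\Pi'$ and $A^{-1}$ have the same law. Apply Theorem 4.1 conditionally on the coupled matrices of Theorem 3.1, and use dominated convergence. The limit is the same along all subsequences. Hence there is a variable $\Delta$, whose law does not depend on the laws of the entries, with

$$\Delta_n\Rightarrow\Delta,\qquad\Delta^K\Rightarrow\Delta.$$

We estimate $E\Delta$ in the Gaussian case. If the $j$-th shell contains $k_j$ solutions, then

$$\Delta_n\ge\#\{j:k_j=1\}\ge\sum_jk_j-\sum_jk_j(k_j-1).$$

By Lemma 2.1, the first sum on the right has mean $P(r_0<\|y\|_*<r_m)$, with $y$ as in Lemma 5.1. The second has mean at most $P_n(\{|r-r'|\le\ell\})$. By Lemmas 5.1 and 5.2, we can choose $\eta$ and $\ell$ small, and then $m$ large, so that $\liminf_nE\Delta_n\ge1-\varepsilon$. Lemma 5.2 also bounds $E\Delta_n^2$ for large $n$. Hence $E\Delta\ge1-\varepsilon$.

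Return to general entries. By Fatou's lemma, (3) and $EN^K(s)\le1$,

$$\limsup_nE(N_n-\Delta_n)\le\varepsilon,\qquad\limsup_KE\big(N^K(s)-\Delta^K\big)\le\varepsilon.$$

Both differences are nonnegative integers. So the laws of $N_n$ and $N^K(s)$ are eventually within $2\varepsilon$ of the law of $\Delta$ in total variation. Since $\varepsilon$ is arbitrary, they converge to a common limit, which depends only on $s$.

The limit dominates $\Delta$ stochastically, so $EN(s)\ge1$. The upper bounds on the two moments follow from Fatou's lemma, (3) and Lemma 5.2. ∎

**Corollary 5.1** Under Assumption 2.1, if $s=s_n\to\infty$, then $P(N_n=1)\to1$. In contrast, if $s_n=o(\sqrt n)$, the probability that all singular values of $A$ exceed 1 tends to zero.

**Proof** If $s_n\to\infty$, then in the coupling of Theorem 3.1 the matrices $A^{-1}$ are admissible with limit $\theta=0$. In that case $F_K$ is the identity, so Theorem 4.1 gives $P(N_n=0)\to0$. By (3),
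$$P(N_n\ge2)\le E(N_n-1)^+=P(N_n=0).$$
The second assertion holds because the least singular value is $s_n\lambda_1^n/\sqrt n$ and $\lambda_1^n$ is tight. ∎

## 6. Estimates of the Limit Law

By Theorem 5.1, we may work in the Gaussian case throughout this section.

**Theorem 6.1** For every $s>0$, we have $P(N(s)=0)>0$ and $P(N(s)\ge2)>0$. There are absolute constants $c,C>0$ such that

$$c\,s\,e^{-1/s^2}\le P(N(s)\ge1)\le Ce^{-c/s^2},\qquad0<s\le1.$$

**Proof** The lower bound follows from (8) and the inequality
$$P(N(s)\ge1)\ge\frac{(EN(s))^2}{EN(s)^2}\ge\frac1{1+B(s)}.$$

For the other claims, orient the singular vectors so that $U^Tb>0$. Fix $m$, and let $U_m$ consist of the first $m$ columns of $U$. The vector $U_m^T\mathbf1$ is independent of $\lambda^n$ and converges to a standard normal vector in $R^m$. The pair $(\lambda^n,U_m)$ is a function of $T^TT=(AA^T)^{-1}$ and $b$. So Lemma 2.1, with $y=(A-I)^{-1}b$, gives

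$$E\big[N_n\,\Phi(\lambda^n,U_m^T\mathbf1)\big]=E\,\Phi(\lambda^n,U_m^T\operatorname{sgn}y). \tag{12}$$

Write $\operatorname{sgn}y=c_ny/\|y\|_*+v$ with $v\perp y$. The direction of $y$ is uniform, so $0<c_n\le1$ and $c_n\to\sqrt{2/\pi}$ in probability. Put $a=V^Ty/\sqrt n$ and $\omega=U_m^Ty/\|y\|_*$. From $y=Ay-b$ we get

$$\omega_k=\frac{s\lambda^n_ka_k-(U^Tb)_k}{\|a\|},\qquad\omega_1\le s\lambda_1^n,\qquad\|\omega\|\le s\lambda^n_m+\frac{\|U_m^Tb\|}{\|y\|_*}. \tag{13}$$

In particular $\omega$ is tight, so $U_m^Ty/\|y\|\to0$ in probability.

Given $y$, the law of $(A,b)$ is invariant under $(A,b)\mapsto(OAO^T,Ob)$ for orthogonal $O$ with $Oy=y$. This map fixes $\lambda^n$, $\omega$ and $v$, and sends $U_m$ to $OU_m$. For uniformly distributed $O$, the vector $O^Tv$ is uniform on the sphere of radius $\sqrt{n(1-c_n^2)}$ in $y^\perp$. It follows that

$$U_m^T\operatorname{sgn}y=c_n\omega+\zeta_n, \tag{14}$$

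where $\zeta_n$ is asymptotically centered normal with covariance $(1-2/\pi)I$ and asymptotically independent of $(\lambda^n,\omega)$. Note that $\sqrt{1-2/\pi}<0.61$.

First take $m=1$ and the event $\mathcal A=\{\lambda_1^n\le1,\ U_1^T\mathbf1>3s\}$. We have $P(N_n=0)\ge P(\mathcal A)-E[N_n;\mathcal A]$. By (12)–(14) and Proposition 2.3(i),

$$P(N(s)=0)\ge(1-e^{-3/2})\big[P(Z>3s)-P(0.61Z>2s)\big]>0.$$

Since $EN(s)=1$, this forces $P(N(s)\ge2)>0$.

Next let $s$ be small, and take $m=\lfloor(10C_1s)^{-2}\rfloor$ and $\mathcal A=\{\|U_m^T\mathbf1\|>0.9\sqrt m\}$. Then $\limsup_nP(\mathcal A^c)\le e^{-cm}$. By Proposition 2.3(ii), Lemma 5.1 and chi-square tail bounds, the inequalities

$$s\lambda_m^n\le0.1\sqrt m,\qquad\|U_m^Tb\|\le2\sqrt m,\qquad\|y\|_*\ge20,\qquad\|\zeta_n\|\le0.7\sqrt m$$

all hold except with limiting probability at most $Ce^{-c/s^2}$. By (13) and (14), they imply $\|U_m^T\operatorname{sgn}y\|\le0.9\sqrt m$. Thus (12) gives

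$$P(N(s)\ge1)\le\limsup_n\big(P(\mathcal A^c)+E[N_n;\mathcal A]\big)\le Ce^{-c/s^2}.$$

Increasing $C$ extends the bound to all $s\le1$. ∎

**Theorem 6.2** As $s\to\infty$,

$$P(N(s)=0)\sim P(N(s)=2)\sim\frac1{s\sqrt{2\pi}},\qquad P(N(s)\ge3)=o(1/s).$$

**Proof** Write $N=N(s)$. Since $EN=1$, Theorem 5.1 and (8) give

$$P(N\ge2)+P(N\ge3)\le E(N-1)^+=P(N=0)\le\tfrac12E[N(N-1)]\le\frac{1+o(1)}{s\sqrt{2\pi}}.$$

It remains to prove the matching lower bound for $P(N\ge2)$.

For $\theta=(\vartheta,0,0,\dots)$, the equation $F_K=0$ reduces to the scalar equation $a=\vartheta(Z|a|+Z')$. It has two solutions when $\vartheta|Z|>1$ and $ZZ'<0$, and their absolute values are then different. This event has probability

$$\psi(\vartheta)=\tfrac12P(\vartheta|Z|>1).$$

Fix $\eta,\varepsilon\in(0,1)$. We claim that there are $\varepsilon'>0$ and $n_0$ such that

$$P(N_n\ge2\mid\theta^n)\ge\psi(\theta^n_1)-\varepsilon \tag{15}$$

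whenever $n\ge n_0$, $\theta_1^n\in[\eta,1/\eta]$, and $\theta_k^n\le\varepsilon'/k$ for all $k\ge2$. The conditional law is that of (2) with independent Haar matrices $U,V$, and it does not involve $s$.

If the claim failed, there would be a sequence of counterexamples with $n\to\infty$, $\varepsilon'\to0$ and $\theta_1^n\to\vartheta$. Along a subsequence, the Haar matrices almost surely satisfy Definition 3.1(ii) and (iii). The sequence is then admissible with limit $(\vartheta,0,0,\dots)$. Theorem 4.1, with a sufficiently fine and wide grid of radii, gives $\liminf P(N_n\ge2\mid\theta^n)\ge\psi(\vartheta)$. This contradiction proves (15).

By Proposition 2.1, the condition on $\theta^n_k$ fails for some $k\ge2$ with limiting probability at most $\sum_{k\ge2}(C/(s\varepsilon'))^k=O(s^{-2})$. By Proposition 2.3(i), $\lambda_1$ has a continuous density equal to 1 at the origin. Hence (15) yields

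$$\liminf_{s\to\infty}sP(N\ge2)\ge\int_\eta^{1/\eta}\Big(\tfrac12P(|Z|>t)-\varepsilon\Big)dt.$$

Let $\varepsilon\to0$ and then $\eta\to0$. The right side tends to $\frac12E|Z|=1/\sqrt{2\pi}$. ∎

## 7. Conclusion

Under Assumption 2.1, the number of solutions of a large AVE with entries of constant size has a universal, nondegenerate limit law. As $s$ runs from $0$ to $\infty$, this law passes from almost certain insolvability to almost certain unique solvability. For such data, the singular value condition overestimates the required size of the entries by a factor of order $\sqrt n$.

We have not found a closed formula for the probabilities $P(N(s)=k)$. Planted or nonsymmetric right-hand sides also remain open, because the identity (3) is not available for them. A further question is whether the success probability of Newton-type methods has a limit described by the system (11).
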